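# The phase transition of alternating steepest descent for matrix completion with an overestimated rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factorization methods for matrix completion need a working rank $k$, and once $k$ exceeds the true rank their objective has infinitely many wrong global minimizers. We determine how large $k$ can be before alternating descent selects one of them. Each entry of an $m\times n$ matrix is observed with a fixed probability $\delta$, the left factor starts with random orthonormal columns, the right factor starts at zero, and $k/m\to\gamma\ne\delta$. For products of Gaussian matrices of rank $o(n)$, with $m$ and $n$ comparable, the relative error of alternating steepest descent (ASD) tends to
$$\frac{\sqrt{\gamma(\gamma-\delta)_+}}{\gamma+\delta-\gamma\delta}$$
as the dimensions grow and then the stopping tolerance decreases. This holds for all but countably many $\gamma$, and without exception if one stepsize is capped. For incoherent matrices of fixed rank we prove exact recovery at a linear rate when $\gamma<\delta$, and convergence to a wrong completion when $\gamma>\delta$. This is shown for capped ASD when the nonzero singular values are asymptotically equal, and for a small fixed stepsize with arbitrary fixed singular values and any fixed scale of the start. Exact recovery therefore persists when the model has more degrees of freedom than there are observations, by a factor up to $2-\delta$ for square matrices and by an unbounded factor for tall ones.

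*Keywords:* Matrix completion, alternating steepest descent, overparameterization, phase transition

*2000 MSC:* 15A29, 15A52, 65F10, 90C26

## 1. Introduction

Matrix completion asks for a rank $r$ matrix $Z^0\in\mathbb R^{m\times n}$ given $P_\Omega(Z^0)$, where $P_\Omega$ keeps the entries indexed by $\Omega$ and sets the others to zero. Convex relaxation solves this problem for incoherent matrices [2], but large instances are usually treated by minimizing
$$f(X,Y)=\tfrac12\|P_\Omega(Z^0-XY)\|_F^2,\qquad X\in\mathbb R^{m\times k},\quad Y\in\mathbb R^{k\times n}.\tag{1}$$
The alternating steepest descent method (ASD) of Tanner and Wei [15] takes one gradient step with exact line-search in each factor in turn. They proved that its limit points are stationary, and measured its phase transition for $k=r$. With the rank known, recovery guarantees for related nonconvex methods are now close to optimal in order [1, 10].

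The rank is rarely known, and the last experiment of Tanner and Wei [15, Tab. 5] runs ASD with $k>r$. They report that its output stays close to $Z^0$ when
$$\rho=\frac{k(m+n-k)}{|\Omega|}<1,\tag{2}$$
that is, when rank $k$ matrices have fewer degrees of freedom than there are observations. Uniqueness cannot explain this. Changing one unobserved entry of $Z^0$ gives another global minimizer of (1) as soon as $k=r+1$. It is then natural to ask whether the recovery is exact, and whether (2) is its real limit.

Existing theory does not decide either question. Gradient descent from a small start tolerates any $k$, in matrix sensing [9, 14] and in positive semidefinite matrix completion [11], but the guarantees hold at a finite time and leave an error that depends on the size of the start. Unbalanced factors give exact linear convergence with $k>r$, as shown by Ward and Kolda [19] for fully observed matrices (see also [7]) and by Xiong, Ding and Du [20] under a restricted isometry property. In those settings, as in the local theory of [3], there are enough data to determine the solution among rank $k$ matrices. Closest to our question, Martin, Biroli and Bach [12] use nonrigorous dynamical mean-field theory to find recovery thresholds that depend on $k$, in a positive semidefinite model with Gaussian measurements. Their threshold without regularization is a conjecture.

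We answer both questions for a fixed sampling probability $\delta$, a true rank much smaller than the dimensions, and a start in which $X$ is a random orthogonal frame and $Y=0$. *The transition is at $k=\delta m$, the number of observations per column. Below it, for incoherent matrices of fixed rank, recovery is exact without regularization, early stopping or a small start.* Our results for ASD require asymptotically equal singular values, as in the random model of [15] with $r=o(n)$, and exactness requires a cap on one stepsize. Those for a fixed stepsize allow arbitrary fixed singular values.

At $k=\delta m$ the ratio (2) is about $1+(1-\delta)m/n$. For square matrices with $\delta=0.1$, condition (2) allows $k$ up to about $0.051n$, whereas recovery continues up to $0.1n$. The reason is that the iterates approach a pair in which $X$ has rank $k$ and $Y$ has rank $r$. First order changes of $XY$ at such a pair span only $kn+r(m-k)$ dimensions.

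Sec. 2 specifies the algorithms and the problem classes. In Sec. 3 we reduce the iteration to a recursion governed by a bidiagonal Toeplitz operator, whose index changes at $k=\delta m$, and solve this recursion for ASD. Sec. 4 treats fixed stepsizes. Sec. 5 passes from finitely many iterations to exact recovery.

## 2. Alternating descent with an overestimated rank

Let $G\in\mathbb R^{m\times k}$ be uniformly distributed among matrices with orthonormal columns.

**Algorithm 1** Alternating descent

> **Input:** $P_\Omega(Z^0)$, $X_0=aG$ with $a>0$, $Y_0=0$
>
> **Repeat**
> 1. $R=P_\Omega(Z^0-X_iY_i)$, $\quad X_{i+1}=X_i+t_xRY_i^T$
> 2. $R=P_\Omega(Z^0-X_{i+1}Y_i)$, $\quad Y_{i+1}=Y_i+t_yX_{i+1}^TR$
>
> **Until** stopped

We call each of the two updates a half-step. A half-step with zero gradient, such as the first, is skipped. ASD with cap $\Lambda\in(0,\infty]$ uses
$$t_x=\min\left\{\Lambda,\ \frac{\|RY^T\|_F^2}{\|P_\Omega(RY^TY)\|_F^2}\right\},\qquad t_y=\frac{\|X^TR\|_F^2}{\|P_\Omega(XX^TR)\|_F^2}.\tag{3}$$
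The choice $\Lambda=\infty$ is the algorithm of [15]. Its products $X_iY_i$ do not depend on $a$, and we take $a=1$ whenever (3) is used.

Throughout, $m,n\to\infty$ and $k/m\to\gamma\in(0,1)$. Each entry belongs to $\Omega$ independently with a fixed probability $\delta\in(0,1)$, and $\Omega$, $G$, $Z^0$ are independent. Let $Z^0=U\Sigma V^T$ be a compact singular value decomposition, let $v_j^T$ be the rows of $V$, and let $\ell$ be the largest squared norm of a row of $U$ or $V$. Note that $\ell\ge r/m$. We consider two problem classes.

* **(G)** $Z^0=\Gamma_1\Gamma_2^T/\sqrt{mn}$, where $\Gamma_1\in\mathbb R^{m\times r}$ and $\Gamma_2\in\mathbb R^{n\times r}$ have independent standard Gaussian entries, $r=o(n)$, and $m/n$ is bounded above and below.
* **(I)** $Z^0$ is deterministic, $r$ is fixed, the nonzero singular values converge to $\sigma_1,\dots,\sigma_r\in(0,1]$, and $\ell\log(m+n)\to0$.

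"With high probability" means with probability tending to one. The constants $C,c>0$ do not depend on the dimensions. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_4$ is the Schatten 4-norm. We write $D_j$ for the diagonal projection onto the observed entries of column $j$, and set
$$\alpha=\sqrt{\gamma(1-\delta)},\qquad\beta=\sqrt{\delta(1-\gamma)}.$$
Then $\alpha^2-\beta^2=\gamma-\delta$ and $\alpha+\beta\le1$. Three standard results will be used.

* **(F1)** [4, 17] The projection $GG^T$ is asymptotically free from any independent family of bounded matrices with a limiting joint distribution. In particular, an alternating product of $GG^T-\gamma I$ and members of the family with normalized trace tending to zero has normalized trace tending to zero in probability.
* **(F2)** [5] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. The singular values of an $N\times k$ standard Gaussian matrix, $N\ge k$, are within $\sqrt k+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$.
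* **(F3)** [16] If independent positive semidefinite $d\times d$ matrices have norm at most $\ell$ and their sum has mean $\succeq\mu I$, then the sum is $\succeq\mu I/2$ except with probability $de^{-\mu/8\ell}$.

By (F2), class (G) satisfies $\|\Sigma-I\|\to0$ and $\ell\to0$ in probability. For this class we put $\sigma_1=\dots=\sigma_r=1$.

## 3. Alternating steepest descent

Define
$$\mathcal E(\gamma,\delta)=\frac{\sqrt{\gamma(\gamma-\delta)_+}}{\gamma+\delta-\gamma\delta}.$$
The first theorem uses the stopping rule of [15].

**Theorem 3.1.** *There is a countable set $\Theta$ with the following property. Let $\gamma\neq\delta$, and assume either (G), or (I) with all $\sigma_l=1$. Run ASD with $\gamma^{-1}\delta^{-3}\le\Lambda<\infty$, or with $\Lambda=\infty$ if $\alpha/\beta\notin\Theta$. There is $C=C(\gamma,\delta)$ such that for every fixed $\tau\in(0,1/2)$, with high probability, the condition*
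$$\|P_\Omega(Z^0-X_iY_i)\|_F\le\tau\|P_\Omega(Z^0)\|_F$$
*is met within $C\log(1/\tau)$ iterations, and the first iterate that meets it satisfies*
$$\left|\frac{\|X_iY_i-Z^0\|_F}{\|Z^0\|_F}-\mathcal E(\gamma,\delta)\right|\le C\tau.$$

Since $\alpha/\beta$ is strictly increasing in $\gamma$, the set $\Theta$ excludes at most countably many $\gamma$ for each $\delta$. For fixed rank the iteration can be followed to its limit.

**Theorem 3.2.** *Let $\gamma\ne\delta$, assume (I) with all $\sigma_l=1$, and run ASD with $\gamma^{-1}\delta^{-3}\le\Lambda<\infty$. With high probability there is a matrix $Z^\infty$ such that*
$$P_\Omega(Z^\infty)=P_\Omega(Z^0)\quad\text{and}\quad\|X_iY_i-Z^\infty\|_F\le C(1-c)^i\ \text{ for all } i.\tag{4}$$
*If $\gamma<\delta$, then $Z^\infty=Z^0$ with high probability. If $\gamma>\delta$, the relative error of $Z^\infty$ converges in probability to $\mathcal E(\gamma,\delta)>0$.*

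Thm. 3.1 is proved in this section and Thm. 3.2 in Sec. 5.

### 3.1. The limiting recursion

Let $u=(1,0)$ and $e=(\sqrt\gamma,\sqrt{1-\gamma})$. On square summable sequences $h=(h_0,h_1,\dots)$ of vectors in $\mathbb R^2$, define
$$Sh=(0,h_0,h_1,\dots),\qquad K=\alpha I+\beta S.$$
Write $[v]=(v,0,0,\dots)$. To a singular value $\sigma$ we attach a state $(x,b,h)$, with $x\in\mathbb R^2$ and $b\in\mathbb R$. Its residual and error are
$$q=\sqrt\delta\,[\sigma u-bx]-aKh,\qquad \mathrm{err}^2=|\sigma u-bx|^2+a^2\|h\|^2.\tag{5}$$
The limiting recursion is alternating gradient descent on $\frac12\|q\|^2$, started at $(ae,0,0)$:
$$x\leftarrow x+t_x\sqrt\delta\,b\,q_0,\qquad (b,h)\leftarrow(b,h)+t_y\big(\sqrt\delta\langle x,q_0\rangle,\ aK^Tq\big).\tag{6}$$
The residual is recomputed after each half-step.

**Lemma 3.3.** *Assume (G) or (I). Suppose that the stepsizes of a fixed number of initial half-steps of Alg. 1 converge in probability to constants, and run (6) with these constants for each $\sigma_l$. After these half-steps, $\|R\|_F^2$, $\|Z^0-XY\|_F^2$, and the numerators and denominators in (3) differ by $o_P(r)$ from the sums over $l$ of the corresponding quantities for (6). At a half-step where all gradients in (6) vanish, the stepsize need only be bounded by a constant.*

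The proof rests on Lems. 3.4 and 3.5. Put $P=GG^T$ and
$$\hat P=\frac{P-\gamma I}{\sqrt{\gamma(1-\gamma)}},\qquad \mathcal D=\frac{P_\Omega-\delta I}{\sqrt{\delta(1-\delta)}},\qquad B=[\,U\ \ \hat PU\,].$$
Both $\mathcal D$ and left multiplication by $\hat P$ are self-adjoint operators on $\mathbb R^{m\times n}$. The square of each is the identity plus a multiple of itself. As is usual in free probability, we work with the alternating words
$$W_0=I,\qquad W_1=\mathcal D,\qquad W_2=\hat P\mathcal D,\qquad W_3=\mathcal D\hat P\mathcal D,\ \dots$$
For $M\in\mathbb R^{2r\times r}$ write $\widetilde M=BMV^T$. The notation $A\approx A'$ means $\|A-A'\|_F=o_P(\sqrt r)$.

**Lemma 3.4.** *Let $M,M'$ be deterministic with bounded operator norm, and let $s,s'$ be fixed. Then*

1. $B^TB\approx I$;
2. $\|W_s\widetilde M\|_4=o_P(r^{1/4})$ *if $s\ge1$;*
3. $\langle W_s\widetilde M,W_{s'}\widetilde{M'}\rangle=\mathbf 1_{s=s'}\langle M,M'\rangle+o_P(r)$.

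*Proof.* Condition on $Z^0$, and let $\hat D_j=(D_j-\delta I)/\sqrt{\delta(1-\delta)}$. Let $w$ be a nonempty product in which $\hat P$ alternates with members of $\{\hat D_1,\hat D_2,\hat D_1\hat D_2\}$. We first show that
$$\mathbb E\|U^TwU\|_F^2\le Cr(\ell+o(1)).\tag{7}$$
The matrix $w$ is bounded, and its law is invariant under conjugation by signed permutations. Hence $\mathbb Ew_{12}^2\le C/m$. By (F1), $\mathbb E(\operatorname{tr}w/m)^2\to0$, so $\mathbb Ew_{11}w_{22}\to0$. With $Q=UU^T$, the left side of (7) is
$$\sum_{i,j,i',j'}\mathbb E[w_{ij}w_{i'j'}]\,Q_{ii'}Q_{jj'}.$$
Sign invariance removes every term in which some index occurs an odd number of times. Terms with four equal indices contribute at most $Cr\ell$. The three ways of forming two distinct pairs contribute at most $Cr^2/m$, $Cr/m$ and $r|\mathbb Ew_{11}w_{22}|$. This proves (7). Taking $w=\hat P$ gives part 1.

Column $j$ of $W_s\widetilde M$ is $w_jBMv_j$, where $w_j$ is the word $W_s$ with $\hat D_j$ in place of $\mathcal D$. Therefore
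$$\|W_s\widetilde M\|_4^4=\sum_{j,j'}(v_j^TA_{jj'}v_{j'})^2,\qquad A_{jj'}=M^TB^Tw_j^Tw_{j'}BM.$$
The terms with $j=j'$ sum to at most $Cr\ell$. All $A_{jj'}$ with $j\ne j'$ have the same law, so the other terms have total expectation at most $\mathbb E\|VA_{12}V^T\|_F^2=\mathbb E\|A_{12}\|_F^2$. After expanding a central factor $\hat P^2$, if there is one, each block of $B^Tw_1^Tw_2B$ is a linear combination of matrices covered by (7). This proves part 2.

For $s\le s'$, repeatedly expanding the central square writes $W_s^*W_{s'}$ as a linear combination of the $W_j$, in which $W_0$ has coefficient $\mathbf 1_{s=s'}$. Since $\widetilde M$ is bounded and has rank at most $r$, part 3 follows from parts 1 and 2 and Hölder's inequality. □

**Lemma 3.5.** *Fix $T$ and $\Lambda'<\infty$. With high probability, for all choices of the first $T$ stepsizes in $[0,\Lambda']$, the iterates satisfy $\|X\|,\|Y\|,\|R\|\le C$ and $\|R\|_F\le C\sqrt r$ up to the end of half-step $T$.*

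*Proof.* Under (I), induction using $\|R\|_F\le\|Z^0\|_F+\|X\|\|Y\|_F$ bounds $\|X\|$, $\|Y\|_F$ and $\|R\|_F$. Under (G), the same induction applies once the operator norms of the residuals are bounded.

To bound them, fix $\Omega$ and write $G=\Gamma_3(\Gamma_3^T\Gamma_3)^{-1/2}$ with $\Gamma_3$ Gaussian. Let $\omega=(\Gamma_1,\Gamma_2,\Gamma_3)$, and let $t$ be the vector of stepsizes. Let $\mathcal G_s$ be the set of $(\omega,t)$ for which all singular values of the $\Gamma_j/\sqrt n$ lie in $[1/C,C]$ and the first $s$ residuals have operator norm at most $C_0,\dots,C_{s-1}$. By (F2), the condition on the $\Gamma_j$ holds with high probability.

On $\mathcal G_s$ the factors produced by the first $s$ half-steps are bounded in operator norm, and $(Z^0,G)$ is $C/\sqrt n$-Lipschitz in $\omega$ for the Frobenius norm. Subtracting the iterations at two points of $\mathcal G_s$ shows that the next residual satisfies
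$$\|R(\omega,t)-R(\omega',t')\|_F^2\le C\big(\|\omega-\omega'\|_F^2/n+n|t-t'|^2\big).$$
By Kirszbraun's theorem [8], $R$ extends to all $(\omega,t)$ with the same bound. The map $\Gamma_2\mapsto-\Gamma_2$ preserves $\mathcal G_s$ and $X$, and changes the signs of $Y$ and $R$. Replacing the extension by its odd part under this map, we may assume that it has mean zero for each $t$.

Apply (F2) to $y^TR(\omega,t)z$, for $y,z$ in $1/4$-nets of the unit spheres and $t$ in a grid of mesh $n^{-1/2}$. There are $e^{O(n)}$ such triples, so $\sup_t\|R(\omega,t)\|\le C_s$ with high probability if $C_s$ is large enough. This completes the induction on $s$. □

*Proof of Lem. 3.3.* Define
$$\Phi_s=\sqrt\delta\,W_{2s}+\sqrt{1-\delta}\,W_{2s+1},\qquad\Psi_s=\sqrt\gamma\,W_{2s+1}+\sqrt{1-\gamma}\,W_{2s+2}.$$
Equivalently, $\Phi_s=\delta^{-1/2}P_\Omega W_{2s}$ and $\Psi_s=\gamma^{-1/2}PW_{2s+1}$. Direct multiplication gives the exact identities
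$$\begin{aligned}P_\Omega&=\sqrt\delta\,\Phi_0,& P_\Omega\Psi_s&=\alpha\Phi_s+\beta\Phi_{s+1},\\ P\Phi_0&=\alpha\Psi_0+\sqrt\delta\,P,& P\Phi_{s+1}&=\alpha\Psi_{s+1}+\beta\Psi_s.\end{aligned}\tag{8}$$

Collect the $r$ copies of each of $x,h_s,q_s,u,e$ into a $2r\times r$ matrix made of two diagonal blocks, and the copies of $b$ into a diagonal matrix. Only finitely many $h_s$ are nonzero. We have $PB=Bee^T$. Put $H=G^TBe=\gamma^{-1/2}G^TU$, so that $GH=Be$ and $H^TH\approx I$. Put also $N(h)=\sum_s\Psi_s\widetilde{h_s}$, so that $PN(h)=N(h)$. We show by induction that
$$X\approx\bar X:=aG+B(x-ae)H^T,\qquad Y\approx\bar Y(b,h):=HbV^T+G^TN(h).\tag{9}$$
Both relations are equalities at the start.

By Lem. 3.4, a product of $N(h)$ with a matrix of Schatten 4-norm $O(r^{1/4})$ is $\approx0$. This applies to $B$ and $V$, and by Lem. 3.5 to $R$. Hence
$$H^T\bar Y(b,h)\approx bV^T,\qquad \bar X\bar Y(b,h)\approx BxbV^T+aN(h).\tag{10}$$
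Since $\bar X$ and $Y$ are bounded in operator norm, $XY\approx\bar X\bar Y$. The first line of (8) now gives
$$R\approx\bar R:=\sum_s\Phi_s\widetilde{q_s}.$$
Lem. 3.4 shows that $\bar RV\approx\sqrt\delta Bq_0$ and $B^T\bar R\approx\sqrt\delta q_0V^T$. The second line of (8) gives $P\bar R=N(K^Tq)+\sqrt\delta Bee^Tq_0V^T$. Using $\|R\|\le C$, we obtain
$$\begin{aligned}RY^T&\approx R\bar Y^T\approx RVbH^T\approx B(\sqrt\delta\,q_0b)H^T,\\ X^TR&\approx\bar X^T\bar R=aG^TP\bar R+H(x-ae)^TB^T\bar R\approx\bar Y(\sqrt\delta\,x^Tq_0,\ aK^Tq).\end{aligned}$$
These are the directions in (6), so the next half-step preserves (9).

By part 3 of Lem. 3.4, each of the families $\{\Phi_s\}$ and $\{W_0,\Psi_0,\Psi_1,\dots\}$ is asymptotically orthonormal on the matrices $\widetilde M$. This gives the norms of the residual, the error and the two gradients. The gradients are bounded in operator norm, so applying (10) and (8) to them gives the denominators in (3). □

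### 3.2. ASD convergence analysis

Take $a=\sigma=1$ and run (6) with exact line-search. Thm. 3.1 will follow from the next two lemmas.

**Lemma 3.6.** *Let $\gamma\ne\delta$ and $\chi=2\sqrt{\alpha\beta}/(\alpha+\beta)<1$. After iteration $i\ge1$,*
$$\|q\|\le\sqrt\delta\,\chi^{i-1},\qquad|\mathrm{err}-\mathcal E(\gamma,\delta)|\le C\|q\|.$$
*The state converges, with $\lim x\neq0$. Every $t_x$ is at most $\gamma^{-1}\delta^{-3}$.*

*Proof.* The first $(b,h)$-step has direction $(\delta\sqrt\gamma,\ \alpha\sqrt\delta[u])$, with squared norm $\gamma\delta$. Its image in (5) has squared norm $\gamma\delta(\gamma+\delta-\gamma\delta)$. The stepsize is therefore $t_0=(\gamma+\delta-\gamma\delta)^{-1}\ge1$, and it produces
$$b=t_0\delta\sqrt\gamma,\qquad h^{(1)}=t_0\alpha\sqrt\delta\,[u].$$
Each later $x$-step has $t_x=1/(\delta b^2)$, unless it is skipped, and leaves $q_0=0$. The following gradient in $b$ is then zero. Thus $b$ never changes again, which gives the bound on $t_x$.

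Put $K_1=S^TK=\beta I+\alpha S^T$ and $q'=S^Tq=-K_1h$. After an $x$-step $q=Sq'$, and the direction for $h$ is
$$g=K_1^Tq'=(\beta I+\alpha S)q',\qquad\|g\|\ge|\alpha-\beta|\,\|q'\|.$$
Exact line-search lowers $\|q\|^2$ by $\|g\|^4/\|Kg\|^2\ge\|g\|^2/(\alpha+\beta)^2$. This proves the bound on $\|q\|$.

The increments of $h$ lie in the range of $K_1^T$. Hence the projection $h^*$ of $h$ onto $\ker K_1$ always equals that of $h^{(1)}$, and $\|h-h^*\|\le\|q\|/|\alpha-\beta|$. Moreover $u-bx=(q_0+\alpha h_0)/\sqrt\delta$.

The solutions of $K_1h=0$ are $h_s=(-\beta/\alpha)^sh_0$. If $\gamma<\delta$, none but zero is square summable, so $h^*=0$ and $\mathrm{err}\le C\|q\|$. If $\gamma>\delta$, projecting $h^{(1)}$ gives
$$\|h^*\|^2=t_0^2\delta(\gamma-\delta),\qquad \alpha h^*_0/\sqrt\delta=t_0(\gamma-\delta)u.$$
The limiting squared error is then $t_0^2\gamma(\gamma-\delta)=\mathcal E^2$. In both cases $bx\to(1-t_0(\gamma-\delta)_+)u\ne0$. □

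**Lemma 3.7.** *The $(b,h)$-gradient is nonzero at every $(b,h)$-step. If $\theta=\alpha/\beta$ lies outside a countable set $\Theta$, the $x$-gradient is nonzero at every $x$-step after the first.*

*Proof.* All terms of $h$ and $q'$ are multiples of $u$, so we regard them as scalars. Let $J=S+S^T$. Each $(b,h)$-step after the first multiplies $q'$ by $I-t_yK_1K_1^T$, where $K_1K_1^T=\beta^2((1+\theta^2)I+\theta J)$. After iteration $j+1$, the sequence $q'$ is therefore a nonzero multiple of
$$w^{(j)}=\prod_{s<j}(J-\mu_sI)[1]$$
for certain scalars $\mu_s$. Coordinate $j$ of $w^{(j)}$ is $1$, which proves the first assertion.

After the first iteration $q_0\neq0$, because $e$ is not parallel to $u$. Each later $(b,h)$-step produces $q_0=-t_y\alpha\beta q'_0$, with $q'$ taken before the step. So it suffices to show that each $w^{(j)}_0$ vanishes for only finitely many $\theta$.

Write $w=w^{(j)}$ and $\langle A\rangle=\langle w,Aw\rangle/\|w\|^2$. From $\|Kg\|^2=\|K_1g\|^2+\alpha^2g_0^2$, the line-search formula becomes
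$$\mu_j=\langle J\rangle+\theta\,\frac{\langle J^2\rangle-\langle J\rangle^2+w_0^2/\|w\|^2}{1+\theta^2+\theta\langle J\rangle}.$$
The moments $m_j=\langle[1],J^j[1]\rangle$ vanish for odd $j$ and are positive for even $j$. By induction, $\mu_j$ is a rational function of $\theta$ that vanishes at $0$. Write $\sum_{s<j}\mu_s=\kappa_j\theta+O(\theta^2)$. Then $\langle J\rangle=-2\kappa_j\theta+O(\theta^2)$, and so
$$\kappa_0=0,\qquad\kappa_{j+1}+\kappa_j=\frac{m_{2j+2}+m_j^2}{m_{2j}}.$$
The ratios $m_{2j+2}/m_{2j}$ are nondecreasing by Cauchy–Schwarz. For odd $j$ it follows that $\kappa_{j+2}\ge\kappa_j\ge\kappa_1=2$. Consequently, for every $j\ge1$, the rational function
$$w_0^{(j)}=m_j-\kappa_jm_{j-1}\theta+O(\theta^2)$$
is not identically zero. Take $\Theta$ to be the set of all positive zeros of these functions. □

*Proof of Thm. 3.1.* Proceed by induction over a fixed number of half-steps. Where the gradient in (6) is nonzero, so is its line-search denominator. Lem. 3.3 then shows that the stepsize (3) converges in probability to that of the recursion, which by Lem. 3.6 respects the cap. Where an $x$-gradient after the first vanishes, Lem. 3.7 and the hypothesis imply $\Lambda<\infty$, so the stepsize is bounded.

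Thus Lem. 3.3 applies at every fixed iteration. The relative residual and relative error converge in probability to $\|q\|/\sqrt\delta$ and $\mathrm{err}$. Apply Lem. 3.6 to the iterations up to the first $i$ with $\chi^{i-1}<\tau$. □

## 4. Alternating descent with a fixed stepsize

With a small fixed stepsize the transition occurs at the same place, whatever the singular values and the scale of the start.

**Theorem 4.1.** *For every $a>0$ there is $\eta_0(a)>0$ with the following property. Assume (I), let $\gamma\ne\delta$, and run Alg. 1 with fixed $t_x=t_y=\eta\in(0,\eta_0]$. Then (4) holds with high probability. If $\gamma<\delta$, then $Z^\infty=Z^0$ with high probability. If $\gamma>\delta$, the relative error of $Z^\infty$ converges in probability to a positive constant.*

### 4.1. Fixed stepsize convergence analysis

The recursion is now nonlinear, and has saddle points when $\gamma<\delta$. A positivity property decides its limit on both sides of the transition.

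**Lemma 4.2.** *Let $\sigma\in(0,1]$, $\gamma\ne\delta$ and $\eta\le\eta_0(a)$. After each iteration of (6), $0\le b\le1$ and $a^2/2\le|x|^2\le1+2a^2$. Moreover $q\to0$, and $\mathrm{err}$ converges to a limit that is zero if $\gamma<\delta$ and positive if $\gamma>\delta$.*

*Proof.* Let $\nu$ be the spectral measure of $KK^T$ at $[1]$, a probability measure. Since $K$ is bounded below by $|\alpha-\beta|$, the support of $\nu$ lies in
$$\{0\}\cup[(\alpha-\beta)^2,(\alpha+\beta)^2]\subset[0,1].$$
The interval is that of Wachter's law [18]. The solutions of $K^Tq=0$ are $q_s=(-\alpha/\beta)^sq_0$, so $\nu_0:=\nu(\{0\})=(1-\alpha^2/\beta^2)_+$.

Put $z=bx$. By induction, $\sqrt\delta[\sigma u]-aKh=\sqrt\delta\,p(KK^T)[1]$ for a polynomial $p$ with coefficients in $\mathbb R^2$, initially $p\equiv\sigma u$. With $\bar p=\int p\,d\nu$ we have $q_0=\sqrt\delta(\bar p-z)$, and the two half-steps become
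$$x\leftarrow(1-\eta\delta b^2)x+\eta\delta b\,\bar p,\tag{11}$$
$$b\leftarrow(1-\eta\delta|x|^2)b+\eta\delta\langle x,\bar p\rangle,\qquad p(\lambda)\leftarrow(1-\eta a^2\lambda)p(\lambda)+\eta a^2\lambda z.\tag{12}$$

*Positivity and bounds.* Suppose the asserted bounds on $b$ and $x$ hold up to some iteration. The next iteration moves $x$ and $b$ by $O(\eta)$. For small $\eta$, all coefficients in parentheses in (11) and (12) therefore lie in $(0,1]$, and $\eta$ is at most the exact line-search step.

It follows that $b\ge0$, that both coordinates of $x$ stay positive, and that $p(\lambda)$ has nonnegative coordinates for $\lambda\in[0,1]$. Each half-step replaces $z$ by a convex combination of $z$ and either $\bar p$ or the projection of $\bar p$ onto the line through $x$. Hence $|z|,|p(\lambda)|\le\sigma$.

A half-step with gradient $g$ lowers $\frac12\|q\|^2$ by at least $\eta\|g\|^2/2$. The squared lengths of all half-steps so far therefore sum to at most $\eta$. Within one iteration, the increments satisfy
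$$b\,\Delta b=(1-\eta\delta b^2)\langle x+\Delta x,\Delta x\rangle.$$
By Taylor's theorem, $|x|^2+(\eta\delta)^{-1}\log(1-\eta\delta b^2)$ changes by $O(|\Delta x|^2+|\Delta b|^2)$. This is a discrete form of the balancing law in [6]. Summing gives
$$\big||x|^2-b^2-a^2\big|\le C\eta\le a^2/2.$$
Together with $b|x|\le1$, this proves the bounds at the next iteration. They therefore hold at all times, and the gradients and increments tend to zero.

*The case $\gamma<\delta$.* Here $\nu_0>0$. We have $p(0)=\sigma u$ at all times, and $\|K^Tq\|^2=\delta\int\lambda|p-z|^2d\nu\to0$. Therefore
$$\bar p-z=\nu_0(\sigma u-z)+o(1),\qquad\|q\|^2=\delta\nu_0|\sigma u-z|^2+o(1).$$
Suppose the decreasing sequence $\|q\|$ has a positive limit. The vanishing of the $x$-gradient forces $b\to0$, and that of the $b$-gradient then forces $\langle x,u\rangle\to0$. But positivity gives $\langle\bar p,u\rangle\ge\nu_0\sigma$, so (11) changes $\langle x,u\rangle$ by at least $\eta\delta b(\nu_0\sigma-|z|)$, which is eventually nonnegative. A positive and eventually nondecreasing sequence cannot tend to zero.

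Hence $q\to0$ and $z\to\sigma u$. Since $K$ is bounded below, (5) gives $h\to0$ and $\mathrm{err}\to0$.

*The case $\gamma>\delta$.* Now $\|K^Tq\|\ge(\alpha-\beta)\|q\|$. Thus $q\to0$ geometrically, and the state converges with summable increments. Suppose that $z\to\sigma u$. Then $b$, which is positive after the first iteration, has a positive limit.

Let $\psi$ be the minimum of the second coordinates of $z$ and of $p(\lambda)$ for $\lambda\in\operatorname{supp}\nu$. This support is bounded away from $0$, so (12) gives $\psi>0$ after two iterations. The update (11) and the update of $p$ are convex combinations and cannot lower $\psi$. The update of $b$ multiplies $z$ by $1+\Delta b/b$. Since these factors are positive and $\sum|\Delta b|/b<\infty$, the quantity $\psi$ stays bounded away from zero. This contradicts $z\to(\sigma,0)$, so the limiting error is positive. □

## 5. Exact recovery

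Lem. 3.3 controls a fixed number of iterations. To continue beyond them, we need lower bounds for $P_\Omega$ that hold up to the transition. Part 1 below plays the role of the tangent space estimate in [2]. Let
$$\mathcal S=\operatorname{range}G+\operatorname{range}U,\qquad\mathcal S'=\operatorname{range}G\cap(\operatorname{range}U)^\perp,$$
with orthogonal projections $P_{\mathcal S}$ and $P_{\mathcal S'}$.

**Lemma 5.1.** *Under (I), the following hold with high probability.*

1. *If $\gamma<\delta$, then $\|P_\Omega(Z)\|_F\ge c\|Z\|_F$ for all $Z=Z_1+\Xi V^T$ with $\Xi\in\mathbb R^{m\times r}$ and the columns of $Z_1$ in $\mathcal S$.*
2. *If $\gamma>\delta$, then $\|P_{\mathcal S'}R\|_F\ge c\|R\|_F$ for all $R$ supported on $\Omega$.*

*Proof.* Let $D$ sample coordinates independently with a fixed probability $\delta'>\gamma$. We first show that, except with probability $o(1/n)$,
$$\|Dy\|\ge c_0\|y\|\quad\text{for all }y\in\mathcal S.\tag{13}$$
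Write $y=Uy_1+\Gamma y_2/\sqrt m$, where $\Gamma$ is Gaussian with the same range as $G$. By (F3), $U^TDU\succeq\delta'I/2$. Project $Dy$ onto the orthogonal complement of $\operatorname{range}DU$ in $\operatorname{range}D$. This leaves a Gaussian matrix of size $(\operatorname{tr}D-r)\times k$ acting on $y_2/\sqrt m$. By (F2) and the binomial tail bound, $\|y_2\|\le C\|Dy\|$. Since $\|\Gamma\|\le3\sqrt m$, it follows that also $\|y_1\|\le C\|Dy\|$. The total failure probability is at most $Ce^{-cm}+re^{-c/\ell}=o(1/n)$.

For part 2, note that $(\mathcal S')^\perp=(\operatorname{range}G)^\perp+\operatorname{range}U$ and $1-\delta>1-\gamma$. Applying (13) to this space and to each $I-D_j$ gives $\|D_j(I-P_{\mathcal S'})\|^2\le1-c_0^2$. Transposing proves the claim column by column.

For part 1, take $\delta'=(\gamma+\delta)/2$. By Markov's inequality, with high probability $G$ is such that (13) has conditional probability at least $1/2$. Fix such a $G$. By monotonicity, the same bound holds for all larger sampling probabilities. For a unit vector $\xi\perp\mathcal S$ define
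$$\phi(D)=\min_{y\in\mathcal S}\|D(\xi-y)\|^2=\xi^TM(D)\xi,$$
where $M(D)$ is the projection onto $\operatorname{range}D\cap\mathcal S^\perp$. Suppose that (13) holds, and let $\hat y$ be the minimizer. Observing one more coordinate $i$ increases $\phi$ by at least
$$\min_t\left\{c_0^2t^2+\big((\xi-\hat y)_i-t\big)^2\right\}=c_1(\xi-\hat y)_i^2,\qquad c_1=\frac{c_0^2}{1+c_0^2}.$$
Since $\|\xi-\hat y\|\ge1$, these increments sum to at least $c_1(1-\phi(D))$ over the unobserved coordinates.

Let $F(s)$ be the mean of $\phi$ at sampling probability $s$. All increments are nonnegative, and $F'(s)$ is $(1-s)^{-1}$ times their expected sum. Hence $F'(s)\ge c_1(1/2-F(\delta))$ on $[\delta',\delta]$, and integration gives $F(\delta)\ge c$. Thus $\mathbb EM(D_j)\succeq cI$ on $\mathcal S^\perp$.

Now apply (F3) to $\sum_jv_jv_j^T\otimes M(D_j)$ on $\mathbb R^r\otimes\mathcal S^\perp$. Except with probability $mre^{-c/\ell}\to0$, every $\Xi$ with columns in $\mathcal S^\perp$ satisfies
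$$\sum_j\|M(D_j)\Xi v_j\|^2\ge c\|\Xi\|_F^2.$$
We may take $\Xi$ of this form in the decomposition of $Z$. The left side is at most $\|P_\Omega(Z)\|_F^2$, so $\|\Xi\|_F\le C\|P_\Omega(Z)\|_F$. Finally, (13) for all $D_j$ gives $c_0\|Z_1\|_F\le\|P_\Omega(Z)\|_F+\|\Xi\|_F$. □

*Proof of Thms. 3.2 and 4.1.* Since $r$ is fixed, (9) holds with Frobenius error $o_P(1)$ at any fixed iteration $T$. Using $G^TB=He^T$, we find
$$\bar X^T\bar X=a^2I+H(x^Tx-a^2I)H^T+o_P(1),\qquad\|\bar Y\|\le\|b\|+o_P(1).$$
The range of $\bar X$ lies in $\mathcal S$. Also $\bar X$ agrees with $aG$ on $\ker(U^TG)$, so $\|\bar X^TR\|_F\ge a\|P_{\mathcal S'}R\|_F$ for every $R$.

By Lems. 3.6 and 4.2, there is a constant $L$ with the following property. For every small $\zeta>0$ and every sufficiently large fixed $T$, with high probability, all pairs $(X,Y)$ within Frobenius distance $\zeta$ of $(X_T,Y_T)$ satisfy
$$\|X-\bar X\|\le2\zeta,\qquad L^{-1}\le\sigma_{\min}(X),\qquad\|X\|,\|Y\|\le L,\qquad\|R\|_F\le C\zeta.$$
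If $\gamma<\delta$, they also satisfy $\|Z^0-XY\|_F\le C\zeta$. In Thm. 4.1, $L$ depends only on $a$, and we require $\eta_0\le L^{-2}$. The constants below do not depend on $T$ or $\zeta$.

We claim that on this ball, for small $\zeta$,
$$\|R\|_F\le C\big(\|X^TR\|_F+\|RY^T\|_F\big)\quad\text{and}\quad t_y\le C.\tag{14}$$

If $\gamma>\delta$, part 2 of Lem. 5.1 gives $\|X^TR\|_F\ge c\|R\|_F$. By Cauchy–Schwarz, the stepsize $t_y$ in (3) is at most $\|R\|_F^2/\|X^TR\|_F^2$. This proves (14).

If $\gamma<\delta$, let $E=Z^0-XY$ and let $\Pi$ be the projection onto the range of $X$. Then $\|(I-P_{\mathcal S})\Pi\|\le2L\zeta$ and
$$E=\Pi E+(I-\Pi)U\Sigma V^T.$$
So $E$ is within $2L\zeta\|E\|_F$ of the space in part 1 of Lem. 5.1, and
$$\|E\|_F\le C\|R\|_F.\tag{15}$$
In the same way $\|P_\Omega(XA)\|_F\ge c\|A\|_F$ for all $A$, which bounds $t_y$. The decomposition of $E$ also gives
$$\|R\|_F^2=\langle R,E\rangle\le\big(\|\Pi R\|_F+\|RV\|_F\big)\|E\|_F.$$
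Here $\|\Pi R\|_F\le L\|X^TR\|_F$. The identity $RV\Sigma=RY^TX^TU+RE^TU$ gives $\|RV\|_F\le C\|RY^T\|_F+C\zeta\|R\|_F$. Together with (15), this proves (14).

The rest follows Polyak's argument [13]. On the ball, all stepsizes lie between two positive constants and none exceeds the exact line-search step. Each half-step therefore lowers $f$ by at least a constant times its squared gradient norm, and has length at most $C\|R\|_F$. The $X$-step changes $X^TR$ by at most $C\|RY^T\|_F$. By (14), each iteration thus multiplies $f$ by at most $1-c$.

The total distance travelled after iteration $T$, up to and including a first exit from the ball, is then at most $C\|P_\Omega(Z^0-X_TY_T)\|_F$. Because $q\to0$, this is less than $\zeta$ with high probability when $T$ is large. The iterates never leave the ball, and they converge geometrically to a pair with zero residual. This proves (4).

If $\gamma<\delta$, inequality (15) at the limit gives $Z^\infty=Z^0$. If $\gamma>\delta$, we use
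$$\|Z^\infty-X_TY_T\|_F\le C\|P_\Omega(Z^0-X_TY_T)\|_F.$$
Let the dimensions and then $T$ tend to infinity. By Lem. 3.3, $\|Z^\infty-Z^0\|_F^2$ converges in probability to the sum of the $r$ limiting squared errors of the recursion. Lems. 3.6 and 4.2 complete the proof. □

## 6. Conclusion

For the start and the problem classes of Sec. 2, the working rank in alternating descent is limited by the number of observations per column, which lies beyond the count (2). Below this limit the iteration selects $Z^0$ from a continuum of global minimizers. Above it the iteration still fits every observed entry but returns a wrong matrix, with relative error $\mathcal E(\gamma,\delta)$ for ASD when the singular values are asymptotically equal. Transposing the problem if necessary raises the limit to $\delta\max(m,n)$.

The proofs do not cover vanishing $\delta$, the critical case $\gamma=\delta$, exact recovery at growing rank, or exact line-search with unequal singular values. Nor do they cover $r$ proportional to $n$, the regime closest to [15, Tab. 5]. There the dimension count of Sec. 1 suggests $kn+r(m-k)<|\Omega|$ as the condition that should replace (2).
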